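\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\def \bx {\mathbf{x}}
\def \bR {\mathbb{R}}
\def \gx {g^Q_{\hat{\bx}}}

\begin{document}

\title{An exchange proof that the violation of sparse disjunctive cuts is submodular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An exchange proof for sparse disjunctive cuts}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Chen and Luedtke: for the epigraph of a monotone submodular
function with a nondecreasing extension, the largest violation of a disjunctive cut supported on a set $I$ is monotone
and submodular in $I$. The original proof evaluates this violation using convex envelopes and the Lov\'asz extension.
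We show that there is no need to evaluate it. Moving one coefficient at a time turns any two cuts supported on
$A\cup B$ and $A\cap B$ into two cuts supported on $A$ and $B$ with the same sum. The argument uses only the inequality
that defines submodularity, and it preserves integrality of the coefficients.

\keywords{Disjunctive cuts \and Sparsity \and Submodularity \and Exchange property}
\end{abstract}

\section{Introduction}

We consider cuts with few nonzero coefficients for the set
\[
  E=\{(\theta,\bx)\in\bR\times X:\theta\geq Q'(\bx)\},
\]
where $Q'$ is a real function on $X\subseteq\{0,1\}^n$. Such sets arise in Benders decomposition, with $Q'$ the value
function of a subproblem. Chen and Luedtke \cite{CL} introduced the $I$-sparse cuts for $E$, in which one index set
$I\subseteq[n]:=\{1,\ldots,n\}$ both defines a disjunction and carries the coefficients of the cut. The disjunction has
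$2^{|I|}$ terms, so $I$ must be small and well chosen. Their main structural result \cite[Proposition~3]{CL} says that
if $Q'$ is monotone submodular on $\{0,1\}^n$ and its extension to the cube is nondecreasing, then the best violation
of an $I$-sparse cut is a monotone submodular function of $I$. This brings the choice of $I$ within the scope of the
greedy analysis of Nemhauser et al.\ \cite{NWF}.

The proof in \cite{CL} determines the optimal value of the cut-generating linear program (LP). It identifies this value
with a convex envelope by \cite[Corollary~12.1.1]{Rock}, identifies the envelope with the Lov\'asz extension by
\cite{Lov}, sorts the coordinates of the point to be separated, and compares four expansions. The last step can be
shortened, but every version of the argument that we know relies on the exact solution of the LP due to Edmonds
\cite{Edm} and Lov\'asz \cite{Lov}.

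Our approach is to compare feasible solutions instead. We show that a cut for $A\cup B$ plus a cut for $A\cap B$ always
equals a cut for $A$ plus a cut for $B$. The point to be separated plays no role in this statement, and the theorem
follows on evaluating both sides at that point. The closest earlier ideas are Frank's discrete separation theorem
\cite{Frank} and the exchange properties of discrete convex analysis \cite{Mur,MS}. Neither is invoked in the proof.

In \S\ref{sec:cuts} we define $I$-sparse cuts and rederive their characterization. In \S\ref{sec:main} we prove the
theorem and relate the proof to earlier work. We treat integer coefficients in \S\ref{sec:int} and conclude in
\S\ref{sec:conc}.

\section{Sparse cuts and their violation}\label{sec:cuts}

As in \cite{CL}, let $R(X)\subseteq\bR^n$ satisfy $R(X)\cap\{0,1\}^n=X$, and let $Q:R(X)\to\bR$ extend $Q'$. Requiring
only the variables in $I\subseteq[n]$ to be binary gives the relaxation
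\[
  E_I^Q=\{(\theta,\bx)\in\bR\times R(X):\theta\geq Q(\bx),\ \bx_I\in\{0,1\}^I\}.
\]
An affine function $\ell(\bx)=\mu^T\bx+\eta$ is \emph{supported on} $I$ if $\mu_i=0$ for $i\notin I$. We identify each
set with its indicator vector, so such a function satisfies $\ell(S)=\ell(S\cap I)$ for all $S\subseteq[n]$.

\begin{defn}
Let $P_I$ be the set of affine functions $\ell$ supported on $I$ for which $\theta\geq\ell(\bx)$ is valid for $E_I^Q$.
These inequalities are the $I$-sparse cuts. The cut violation function at a point $\hat{\bx}$ is
\begin{equation}\label{eq:g}
  \gx(I)=\sup\{\ell(\hat{\bx}):\ell\in P_I\}.
\end{equation}
\end{defn}

The next observation, which is \cite[Proposition~1]{CL}, shows that \eqref{eq:g} is the LP used to define $\gx$ in that
paper.

\begin{prop}\label{prop:char}
A function $\ell(\bx)=\sum_{i\in I}\mu_ix_i+\eta$ belongs to $P_I$ exactly when
\[
  \sum_{i\in I}\mu_i\chi_i+\eta\ \leq\ \nu_I^Q(\chi):=\inf\{Q(\bx):\bx\in R(X),\ \bx_I=\chi\}
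  \quad\forall\chi\in\{0,1\}^I.
\]
\end{prop}
\begin{proof}
On the part of $E_I^Q$ where $\bx_I=\chi$, the function $\ell$ is the constant on the left, and the infimum of $\theta$
is $\nu_I^Q(\chi)$. \qed
\end{proof}

If $R(X)=[0,1]^n$ and $Q$ is nondecreasing in each variable, the infimum is attained by setting the variables outside
$I$ to zero. Hence
\begin{equation}\label{eq:P}
  P_I=\{\ell\text{ affine and supported on }I:\ \ell(S)\leq Q'(S)\text{ for all }S\subseteq I\}.
\end{equation}
For $\hat{\bx}\in[0,1]^n$ the LP \eqref{eq:g} then has an optimal solution, because the constant $Q'(\emptyset)$ is
feasible and every feasible $\ell$ satisfies $\ell(\hat{\bx})\leq\max_{S\subseteq I}\ell(S)\leq Q'(I)$.

\section{Submodularity of the cut violation function}\label{sec:main}

\subsection{A proof based on exchanging coefficients}

\begin{defn}
A function $f:2^{[n]}\to\bR$ is monotone if $f(A)\leq f(B)$ whenever $A\subseteq B$. It is submodular if
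$f(A)+f(B)\geq f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq[n]$.
\end{defn}

In \cite{CL} the second inequality is imposed only when $|A\setminus B|=|B\setminus A|=1$. The two forms are
equivalent, the general inequality being a telescoping sum of these special ones.

Part (ii) of the following theorem is \cite[Proposition~3]{CL}, under the same hypotheses.

\begin{thm}\label{thm:main}
Let $X=\{0,1\}^n$ and $R(X)=[0,1]^n$. Suppose that $Q'$ is monotone submodular and that $Q$ is nondecreasing in each
variable.
\begin{enumerate}
  \item[(i)] For all $A,B\subseteq[n]$, $u\in P_{A\cup B}$ and $v\in P_{A\cap B}$, there are $a\in P_A$ and $b\in P_B$
  with $a+b=u+v$.
  \item[(ii)] For every $\hat{\bx}\in[0,1]^n$, the function $\gx$ is monotone submodular.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Write $u+v=a+b$ in any way with $a$ supported on $A$ and $b$ supported on $B$. For each pair $S\subseteq A$,
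$T\subseteq B$ define the slack
\[
  \sigma(S,T)=Q'(S)-a(S)+Q'(T)-b(T),
\]
and say that the pair \emph{agrees on} $D$ if $S\cap D=T\cap D$. We adjust $a$ and $b$, keeping their sum fixed, until
every slack is nonnegative.

\smallskip\noindent
\emph{Step 1. Pairs that agree on $A\cap B$ have nonnegative slack.}
For such a pair, $S\cup T$ meets $A$, $B$ and $A\cap B$ in $S$, $T$ and $S\cap T$, respectively. Therefore
\begin{align*}
  a(S)+b(T)=(a+b)(S\cup T)&=u(S\cup T)+v(S\cap T)\\
  &\leq Q'(S\cup T)+Q'(S\cap T)\leq Q'(S)+Q'(T).
\end{align*}

\noindent
\emph{Step 2. If all pairs that agree on $D\subseteq A\cap B$ have nonnegative slack and $k\in D$, then the same can be
arranged for $D\setminus\{k\}$.}
Consider only pairs that agree on $D\setminus\{k\}$. Among those with $k\in S\setminus T$, such as $(\{k\},\emptyset)$,
let $(S^*,T^*)$ have the least slack, say $c$. Replace $(a,b)$ by $(a+cx_k,\,b-cx_k)$. Pairs that agree on $D$ keep
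their slack. Pairs with $k\in S\setminus T$ lose $c$, so their new slack is nonnegative. A pair with
$k\in T\setminus S$ gains $c$. In terms of the old slacks, its new slack is
\[
  \sigma(S,T)+\sigma(S^*,T^*)\ \geq\ \sigma(S\cup S^*,T\cup T^*)+\sigma(S\cap S^*,T\cap T^*)\ \geq\ 0.
\]
The first inequality holds because $Q'$ is submodular and the affine terms cancel. The second holds because $k$ lies in
both unions and in neither intersection, so these two pairs agree on $D$.

\smallskip\noindent
\emph{Step 3. The constant term.}
Starting from $D=A\cap B$, repeat Step 2 until $D=\emptyset$. Now every slack is nonnegative. Let
$\delta=\min_{S\subseteq A}\{Q'(S)-a(S)\}$. Then $a(S)+\delta\leq Q'(S)$ for all $S\subseteq A$, and
$\delta+Q'(T)-b(T)=\min_{S\subseteq A}\sigma(S,T)\geq0$ for all $T\subseteq B$. By \eqref{eq:P}, $a+\delta\in P_A$ and
$b-\delta\in P_B$.

\smallskip
(ii) If $I\subseteq J$, then $E_J^Q\subseteq E_I^Q$, so $P_I\subseteq P_J$ and $\gx(I)\leq\gx(J)$. Applying (i) to
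optimal $u$ and $v$ gives
\[
  \gx(A\cup B)+\gx(A\cap B)=a(\hat{\bx})+b(\hat{\bx})\leq\gx(A)+\gx(B).\quad\qed
\]
\end{proof}

\subsection{Relation to earlier arguments}

The shortest form of the earlier argument that we know starts from the formula
\begin{equation}\label{eq:lov}
  \gx(I)=\int_0^1Q'\bigl(\{i\in I:\hat{x}_i>t\}\bigr)\,dt
\end{equation}
and notes that the integrand is submodular in $I$. One may also quote the submodularity of the Lov\'asz extension
\cite[Appendix~A.1]{Bach}. Either way, the work lies in \eqref{eq:lov}, which is the theorem of Edmonds and Lov\'asz.
To prove it, one sorts $\hat{\bx}$, constructs the greedy cut, shows by induction that the cut is valid, and certifies
its optimality with a dual solution. The proof above has one induction, for validity, and needs no ordering, candidate
optimum, dual solution or envelope. It does not produce \eqref{eq:lov}, which remains the way to compute $\gx$.

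The techniques behind the proof are classical. Frank's theorem \cite{Frank} places a modular function between a
submodular function and a supermodular function below it, and Steps 2 and 3 amount to a direct proof of the instance
needed here. Fixing one coefficient at a time is the device of the usual proof of the Hahn--Banach theorem, and Murota
and Tamura \cite{MT} use it in a discrete setting. The number $c$ acts as a multiplier for the constraint that two
copies of $x_k$ coincide, as in Lagrangian decomposition \cite{GK}. Finally, exchange properties of a function are
known to correspond to submodularity of its conjugate \cite{MS}. Murota \cite{Mur} derives a multiple exchange property
from such submodularity, whereas we argue in the opposite direction. Our contribution is the resulting direct proof for
sparse cuts.

\section{Extension: cuts with integer coefficients}\label{sec:int}

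The proof only adds, subtracts and compares numbers. It therefore gives an integral statement about all cuts, optimal
or not.

\begin{cor}
In Theorem~\ref{thm:main}(i), suppose that $Q'$ is integer valued and that all coefficients of $u$ and $v$, including
the constant terms, are integers. Then $a$ and $b$ can be chosen with integer coefficients.
\end{cor}
\begin{proof}
Start with $a$ equal to the sum of the terms of $u+v$ in the variables $x_i$, $i\in A$, and with $b=u+v-a$. While $a$
and $b$ have integer coefficients, all slacks are integers. Hence each $c$ in Step 2 is an integer, and so is $\delta$.
\qed
\end{proof}

\begin{exmp}
Let $Q(\bx)=2\max\{x_1,x_2,x_3\}$, $A=\{1,2\}$, $B=\{2,3\}$, $u=x_1+x_3$ and $v=2x_2$. We start from $a=x_1+2x_2$ and
$b=x_3$. Here $a\notin P_A$, since $a(A)=3>Q'(A)$. In Step 2 with $k=2$, the least slack is
$c=\sigma(\{1,2\},\emptyset)=-1$, and Step 3 gives $\delta=0$. The resulting cuts are $\theta\geq x_1+x_2$ and
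$\theta\geq x_2+x_3$.
\end{exmp}

\section{Conclusion}\label{sec:conc}

Submodularity of the cut violation function follows from the inclusion $P_{A\cup B}+P_{A\cap B}\subseteq P_A+P_B$. The
inclusion is proved by one transfer for each index in $A\cap B$ and one for the constant term, without solving the
cut-generating LP. We leave open whether an approximate exchange can justify greedy selection of the support when $Q'$
is only close to submodular.

\end{document}
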